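# CROSS-VALIDATION FOR (AUTO-)REGRESSION WITHOUT STATIONARITY OR MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice among arbitrary estimators of a regression function from one trajectory of a Markov chain. We show that $V$-fold cross-validation with random folds satisfies a non asymptotic oracle inequality with leading constant arbitrarily close to one. The chain need not be stationary, mixing, irreducible or recurrent, and the competing estimators are only required to ignore the order of their training examples. For an autoregression of order one, the procedure is exactly the one used for independent data. In order $k$, it is necessary and sufficient to withhold the $k-1$ examples that follow each test example. The remainder term is optimal up to a logarithm. We also obtain asymptotic optimality for the prediction risk, including for null recurrent processes. The proofs rest on a general decoupling theorem: a symmetric event of probability at most $e^{-x}$ under every fixed design keeps essentially this exponent along any Markov chain whose transitions are dominated by a finite measure.

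**Mathematics Subject Classification.** 62G08, 62M05, 60E15.

**Keywords and phrases:** Cross-validation, autoregression, oracle inequality, null recurrence, decoupling, permanent.

## 1. Introduction

We observe $n$ examples $(\vec X_i,Y_i)$ from the autoregressive model

$$Y_i=X_i=f(\vec X_i)+\varepsilon_i,\qquad \vec X_i=(X_{i-1},\dots,X_{i-k}),\tag{1.1}$$

where the errors are i.i.d. and independent of the initial state $\vec X_1$. The unknown function $f$ is to be estimated on a set $A\subset\mathbb R^k$. A finite collection $\mathcal M$ of learning rules is available, for instance least-squares estimators, kernel smoothers, forests or neural networks, and we want to select one that is nearly the best.

For independent data there is a standard solution. The examples are dealt at random into $V$ folds, each fold is predicted from the others, and the rule $\hat m$ with the smallest total squared error is retained. Let $L(m)$ be the mean squared distance between $f$ and the predictions of rule $m$, over the $N$ design points that fall in $A$. We prove that for $k=1$ this same procedure satisfies, with probability at least $1-e^{-x}$,

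$$(1-\delta)L(\hat m)\le(1+\delta)\min_{m\in\mathcal M}L(m)+\frac{Cs^2V}{\delta N}\Big[K\ln\Big(e+\frac NK\Big)+\ln|\mathcal M|+x\Big].\tag{1.2}$$

Here $C$ is universal, $\delta\in(0,1)$ and $s$ is the noise level. For Gaussian errors, $K$ is of order one plus the oscillation of $f/s$ on $A$. Nothing is assumed about $f$ outside $A$, so the process may be null recurrent or explosive. Similar bounds hold in every order, and for general Markov chains and contrasts.

For independent data, such inequalities are proved by conditioning on the training sample (see van der Vaart *et al.* [24] and the survey [1]). In a time series the training sample contains the future of the test examples, and in (1.1) it even contains most of their responses. Earlier work avoids this difficulty by restricting either the estimators or the splits. Burman and Nolan [10] and Härdle and Vieu [17] treat particular smoothers for stationary processes. Bergmeir *et al.* [5] justify ordinary $V$-fold cross-validation asymptotically for stationary ergodic autoregressions fitted by a consistent estimator. Burman *et al.* [9] and Racine [23] put gaps around the test data. Garnier *et al.* [15] hold out the end of a uniformly ergodic chain. Sequential validation [4] uses martingale arguments, but compares the rules through losses accumulated over all intermediate sample sizes. More recently, Balkus *et al.* [2] study random cross-fitting under $m$-dependence, and Jiang *et al.* [19] study a jackknife with gaps under mixing and stability assumptions. We know of no published inequality like (1.2) for random folds and arbitrary rules in Model (1.1), even under geometric mixing.

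Our starting point is the paper of Baraud, Comte and Viennet [3]. They select among least-squares estimators on arbitrary linear spaces, with a penalty that involves $s^2$ and a constant to be calibrated. If the design and the errors are independent, they condition on the design and need no assumption on its dependence. In the autoregressive case their bound holds on an event where two norms are equivalent, and they control this event by $\beta$-mixing. The results available with little or no mixing concern specific estimators [12, 20, 26], and the martingale property alone does not even control least squares in dimension two [11].

We show that one can condition on the design in spite of the feedback, provided that its order is forgotten. For finite state spaces, the idea of counting the paths compatible with an unordered sample goes back to Whittle [25] and to Diaconis and Freedman [13]. For weakly dependent chains, Neumann and Kreiss [22] couple autoregression with regression. De Bernardini *et al.* [6] compare the unordered sample with an i.i.d. one when the transition density is Hölder and uniformly close to the invariant density. Han and Niles-Weed [16] use permanents to study shuffled independent variables, and Bou-Rabee and de la Peña [7] apply tangent decoupling to sums of a fixed function along a chain. Theorem 3.3 below covers all symmetric events on a general state space, and it involves neither an invariant law nor any smoothness.

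Section 2 describes the procedure and Section 3 states the main theorems. Section 4 deals with the prediction risk and with lower bounds. The assumptions are examined in Section 5, and Sections 6 to 8 contain the remaining proofs.

## 2. The selection procedure

All spaces are standard Borel and all maps are measurable. We consider states $\xi_i$ and examples $O_i$, $i\ge1$. The law of $\xi_1$ is arbitrary. Given $(\xi_1,O_1,\dots,O_{i-1},\xi_i)$, the pair $(O_i,\xi_{i+1})$ is drawn from a kernel that depends only on $\xi_i$, and not on $i$. A nonempty set of states $A$ is fixed, and we observe $O_i$ and $\mathbf 1_A(\xi_i)$ for $i\le n$. In Model (1.1), $\xi_i=\vec X_i$ and $O_i=(\vec X_i,Y_i)$.

A *rule* maps a finite unordered list of examples, and possibly an independent random seed, to a predictor. Any algorithm becomes a rule if its examples are shuffled and passed to it without their time indices.

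Fix $V\ge2$ and two integer gaps $a,b\ge0$, and set $d=a+b+1$. Draw labels $v(i)$ independently and uniformly in $\{1,\dots,V\}$, independently of everything else. For fold $v$, we remove each example with label $v$, together with the $a$ examples before it and the $b$ examples after it. The training indices are

$$I_v=\{1\le j\le n-a:\ v(i)\ne v\ \text{ for all } i\in[j-b,j+a]\cap[1,n]\}.$$

They form a proportion of about $(1-1/V)^d$ of the sample. Let $\hat f_{m,v}$ be the output of rule $m$ on $(O_j)_{j\in I_v}$. Set

$$\mathcal I=\{i:\ a<i\le n,\ \xi_i\in A\},\qquad N=|\mathcal I|.$$

Given a contrast $\gamma$, we define $\hat m$ as a minimizer over $\mathcal M$ of

$$\mathrm{CV}(m)=\frac1N\sum_{i\in\mathcal I}\gamma(\hat f_{m,v(i)},O_i).\tag{2.1}$$

The case $a=b=0$ is ordinary $V$-fold cross-validation. Inequalities involving $1/N$ are regarded as true when $N=0$.

In Model (1.1) we take $\gamma(t,O_i)=(Y_i-t(\vec X_i))^2$ and set

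$$L(m)=\frac1N\sum_{i\in\mathcal I}(\hat f_{m,v(i)}-f)^2(\vec X_i).$$

For a constant $K\ge1$ specified below, our remainder terms are expressed through

$$\Gamma(N)=K\Big[7+5\ln\Big(1+\frac NK\Big)\Big],\qquad \Delta(x)=\frac{dV}N\big[\Gamma(N)+\ln(2|\mathcal M|)+x\big].\tag{2.2}$$

Finally, $\varphi_s$ denotes the density of $\mathcal N(0,s^2)$.

## 3. Main theorems

### 3.1. Autoregression

We make two assumptions.

**(H$_\varepsilon$)** For some $s,\kappa>0$, the errors have a density $h\le\kappa\varphi_s$, and $\mathbb E[e^{u\varepsilon_1}]\le e^{u^2s^2/2}$ for all $u\in\mathbb R$.

This covers centered errors that are Gaussian, or bounded with a bounded density. We set $\bar h=4\kappa\varphi_{\sqrt2s}$.

**(H$_f$)** There is a function $\Lambda$ on $\mathbb R^k$, with finite integral $K$, such that for all $(w_0,\dots,w_{1-k})\in A$ and all $w_1,\dots,w_k$,

$$\prod_{l=1}^k\bar h\big(w_l-f(w_{l-1},\dots,w_{l-k})\big)\le\Lambda(w_1,\dots,w_k).$$

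This condition involves only the $k$ steps that follow a visit to $A$. It holds if $k=1$ and $f$ is bounded on $A$. It also holds for every $k$ if $A$ is bounded and $f$ grows at most polynomially (Section 5).

**Theorem 3.1.** *Consider Model (1.1) under* **(H$_\varepsilon$)** *and* **(H$_f$)**, *with $a\ge0$ and $b\ge k-1$. Let $\delta\in(0,1)$ and $x>0$. For any finite collection of rules, with probability at least $1-e^{-x}$,*

$$\Big|\mathrm{CV}(m)-\frac1N\sum_{i\in\mathcal I}\varepsilon_i^2-L(m)\Big|\le\delta L(m)+\frac{48s^2}\delta\Delta(x)\quad\text{for all }m\in\mathcal M,\tag{3.1}$$

*and consequently*

$$(1-\delta)L(\hat m)\le(1+\delta)\min_{m\in\mathcal M}L(m)+\frac{96s^2}{\delta}\Delta(x).\tag{3.2}$$

**Comments**

- The procedure uses none of $s$, $\kappa$ and $K$. The rules need not be bounded, stable or consistent.
- The effective sample size is the number $N$ of visits to $A$. No mixing time enters the gaps or the bound.
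- For a uniformly random partition into folds of prescribed sizes, Theorems 3.1 and 3.2 hold with $\Gamma(N)+\ln(n+1)$ in place of $\Gamma(N)$.
- Without ergodicity, random folds can succeed where contiguous folds fail. By Donsker's theorem, with probability bounded away from zero, a Gaussian random walk does not visit a given compact set between times $n/V$ and $n$. All the relevant data then lie in a single contiguous fold.
- As in the independent case, the oracle refers to the rules trained on the reduced samples.

In order one, we obtain a risk bound in the normalization of [3]. Write $\mathrm d_n^2(m)=NL(m)/n$ and $|f|_A=\sup_Af-\inf_Af$.

**Corollary 3.1.** *Let $k=1$, $|f|_A<\infty$ and $K=4\kappa(1+|f|_A/s)$. Under* **(H$_\varepsilon$)**, *ordinary $V$-fold cross-validation satisfies*

$$\mathbb E[\mathrm d_n^2(\hat m)]\le\frac{1+\delta}{1-\delta}\,\mathbb E\Big[\min_{m\in\mathcal M}\mathrm d_n^2(m)\Big]+\frac{96s^2V}{\delta(1-\delta)n}\big[\Gamma(n)+\ln(2|\mathcal M|)+1\big].$$

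### 3.2. General chains and contrasts

In the framework of Section 2, we assume the following.

**(H$_K$)** There is a measure $\lambda$ of finite mass $K$ such that, for the chain started at any point of $A$, the conditional law of $\xi_{b+2}$ given $O_1$ is almost surely at most $\lambda$.

Let $\rho_a(w,\cdot)$ be the law of $O_{a+1}$ given $\xi_1=w$ and $\xi_{a+1}\in A$. For $l=1,2$, set

$$L_l(m)=\frac1N\sum_{i\in\mathcal I}\int\gamma(\hat f_{m,v(i)},o)^l\,\rho_a(\xi_{i-a},\mathrm do).$$

Thus $L_1(m)$ is the risk of the trained predictors on freshly drawn examples.

**Theorem 3.2.** *Assume* **(H$_K$)** *and $|\gamma|\le B$. For $\delta\in(0,1)$ and $x>0$, with probability at least $1-e^{-x}$,*

$$|\mathrm{CV}(m)-L_1(m)|\le\frac\delta BL_2(m)+\frac{2B}\delta\Delta(x)\quad\text{for all }m\in\mathcal M.\tag{3.3}$$

*If moreover $L_2\le BL_1$, then on the same event*

$$(1-\delta)L_1(\hat m)\le(1+\delta)\min_{m\in\mathcal M}L_1(m)+\frac{4B}\delta\Delta(x).$$

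Subtracting the contrast of the target from $\gamma$ does not change $\hat m$. The inequality $L_2\le BL_1$ is then the usual margin condition.

### 3.3. The decoupling theorem

Both results derive from a comparison between a chain and a fixed design. Let $J\ge1$ and let $Z_0$ have any law. For $j=0,\dots,J-1$, draw successively

$$U_j\sim\rho(Z_j,\cdot),\qquad Z_{j+1}\sim Q(Z_j,U_j,\cdot),\tag{3.4}$$

where $\rho$ and $Q$ are Markov kernels. One may think of $Z_j$ as a design point and of $U_j$ as its response. If the design $z=(z_0,\dots,z_J)$ were fixed, the responses would have the law $\rho_z=\bigotimes_{j<J}\rho(z_j,\cdot)$. A function or a set is called *symmetric* if it is invariant under permutations of the pairs $(z_j,u_j)$, $1\le j\le J-1$.

**Theorem 3.3.** *Suppose that $Q(z,u,\cdot)\le\lambda$ for all $z,u$, where $\lambda$ has finite mass $K$. Set $\ell=\ln(1+J/K)$, and let $p,r>1$ satisfy $1/p+1/r=1$. If $G\ge0$ is symmetric and $\int G(z,u)^p\rho_z(\mathrm du)\le1$ for every $z$, then*

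$$\mathbb E[G(Z,U)]\le\exp\big(K(4+r+3\ell)\big).\tag{3.5}$$

*In particular, let $x>0$ and let $\mathcal E$ be a symmetric set such that $\rho_z\{u:(z,u)\in\mathcal E\}\le e^{-x}$ for every $z$. Then*

$$\mathbb P[(Z,U)\in\mathcal E]\le\exp\big(-x+2\sqrt{Kx}+K(5+3\ell)\big).\tag{3.6}$$

**Comments**

- No convexity or regularity of $\mathcal E$ is required. A deviation bound for a symmetric statistic that holds on every fixed design therefore transfers to the chain. The statistic may involve models, weights or neighborhoods built from the whole design.
- The term $K\ell$ cannot be removed. Let $U_j$ be uniform on $\{1,\dots,K\}$ and $Z_{j+1}=U_j$, with $K\ge2$ dividing $J$. The lists $(Z_1,\dots,Z_J)$ and $(U_0,\dots,U_{J-1})$ always agree up to order. Under any fixed design, Stirling's formula bounds the probability of this event by $e\sqrt J(2\pi J/K)^{-K/2}$.

## 4. Optimality

### 4.1. The prediction risk

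Consider Model (1.1), with $A$ compact and of positive Lebesgue measure. Let $p_k(w,\cdot)$ be the density of $\vec X_{k+1}$ given $\vec X_1=w$.

**(H$_\pi$)** The chain $(\vec X_i)$ is Harris recurrent, with a possibly infinite invariant measure $\pi$. Each $p_k(w,\cdot)$ is positive and continuous on $A$, and $\int\sup_{y\in A}p_k(w,y)\,\pi(\mathrm dw)<\infty$.

The long-run excess error of the trained predictors, over future visits to $A$, is

$$R(m)=\frac1V\sum_{v=1}^V\frac1{\pi(A)}\int_A(\hat f_{m,v}-f)^2\,\mathrm d\pi.$$

By convexity, $R(\hat m)$ also bounds this error for the single estimator $V^{-1}\sum_v\hat f_{\hat m,v}$.

**Proposition 4.1.** *Assume* **(H$_\varepsilon$)**, **(H$_f$)** *and* **(H$_\pi$)**. *Fix $V$, $a=k$ and $b=k-1$, and suppose that $(\hat f_{m,v}-f)^2\le B$ on $A$ for a constant $B$. There are random variables $\eta_n\to0$ a.s., which do not depend on the rules, such that for $\delta\in(0,1)$ and $x>0$, with probability at least $1-2e^{-x}$,*

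$$(1-\delta)^2(1-\eta_n)R(\hat m)\le(1+\delta)^2(1+\eta_n)\min_mR(m)+\frac{96s^2+4B}\delta\Delta(x).\tag{4.1}$$

*In particular, for collections depending on $n$, if $N\min_mR(m)/\ln(N|\mathcal M|)\to\infty$ in probability, then $R(\hat m)/\min_mR(m)\to1$ in probability.*

Fixed gaps thus give asymptotic optimality however slowly the process returns to $A$.

### 4.2. Lower bounds

The next result concerns the remainder, the two gaps and the Markov property.

**Proposition 4.2.** *Let the errors be uniform on $[-1,1]$. For a universal $c>0$, each of the following occurs with a suitable pair of rules.*

(i) *Let $k=1$, $a=b=0$, $A=\mathbb R$, and let $D\ge1$ be an integer with $VD\le n$. For some $f$ with $|f|_A\le2D$ and some initial law, $L(1)=0$ and $\mathbb P[L(\hat m)\ge cVD/n]\ge c$.*

(ii) *Let $(X_i)$ be i.i.d., so that $f=0$, and let $A=[-1,1]^k$. For fixed $V$, $a$ and $b\le k-2$, we have $L(1)=0$ and $\liminf_nL(\hat m)>0$ a.s.*

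(iii) *For the same process, with fixed $V$, $b=k-1$ and $a\le k-1$, the ratio $R(\hat m)/\min_mR(m)$ converges in probability to a limit larger than one, while $\min_mR(m)$ is a positive constant.*

(iv) *Let $n$ be even, $a=b=0$ and $A=[0,2]$. There is a non-Markovian regression $Y_i=f(X_i)+\varepsilon_i$ with $L(1)=0$ and $\mathbb P[L(\hat m)\ge c]\ge c$. In this model, $\varepsilon_i$ is independent of $X_i$ and of the past, and $X_i$ has a conditional density at most $2\cdot\mathbf 1_A$ given the past.*

In (i), the constant $K$ of Corollary 3.1 is of order at most $D$. Hence a remainder of order $s^2VK/N$ is unavoidable in (3.2). We do not know whether the additional logarithm is needed there.

## 5. Study of the conditions

### 5.1. Condition (H$_f$)

Let $g$ be a nonnegative unimodal function and $T$ an interval of length $|T|$. Then

$$\int\sup_{t\in T}g(w-t)\,\mathrm dw\le\int g+|T|\sup g.\tag{5.1}$$

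For $k=1$, this gives **(H$_f$)** with $K=4\kappa(1+|f|_A/s)$. For bounded $f$ and any $k$, it gives $K=[4\kappa(1+|f|_{\mathbb R^k}/s)]^k$.

Suppose now that $A$ is bounded and that $f$ grows at most polynomially. The $l$-th factor in **(H$_f$)** is at most $\sup_{|t|\le P_l}\bar h(w_l-t)$, where $P_l$ is a polynomial in $|w_1|,\dots,|w_{l-1}|$. Integrate the product in $w_k$, then in $w_{k-1}$, and so on. Since $\bar h$ has moments of all orders, each integration contributes a factor bounded by a polynomial in the absolute values of the remaining variables. Hence $K<\infty$.

### 5.2. Condition (H$_K$)

The condition holds in each of the following cases, with $A$ the whole state space.

- The state is a design point in $[0,1]^k$, and the next design point has a density at most $K$ given the current example. Then $b=0$ suffices, whatever the feedback from responses to design.
- The state is an unobserved regime taking $K$ values. Then $b=0$ suffices for every transition matrix.
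- In Model (1.1), $f$ is bounded and $h$ is bounded and unimodal. By (5.1), one can take $b=k$ and $K=(1+|f|_{\mathbb R^k}\sup h)^k$. No moment of the errors is needed.

### 5.3. Condition (H$_\pi$)

Under **(H$_\varepsilon$)**, $p_k$ is bounded. So **(H$_\pi$)** holds for a positive Harris chain when $f$ is continuous and $h$ is positive and continuous.

It also holds for every Harris recurrent autoregression of order one with Gaussian errors and locally bounded $f$, including the random walk. Indeed, a Gaussian density satisfies $h(u)\le C\int_{-1}^1h(u+t)\,\mathrm dt$. The integral in **(H$_\pi$)** is therefore at most $C\pi(A')$ for a compact interval $A'$. The measure $\pi$ is $\sigma$-finite and equivalent to Lebesgue measure, so some bounded set $E$ has $0<\pi(E)<\infty$. The probability of moving from $A'$ to $E$ in one step is bounded below, and invariance gives $\pi(A')<\infty$.

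## 6. Proof of Theorems 3.1 and 3.2 and Corollary 3.1

We take Theorem 3.3 for granted in this section. Let $\zeta_i$ be a fixed function of $O_i$. Assume **(H$_K$)** with $\zeta_1$ in place of $O_1$, and define $\rho_a$ with $\zeta_{a+1}$ in place of $O_{a+1}$. When the conditioning event is null, take $\rho_a(w,\cdot)$ to be the law of $\zeta_1$ from a fixed starting point in $A$.

**Proposition 6.1.** *For each $v$, let $g_v$ be a function determined by the seeds and the unordered training sample of fold $v$. Suppose that, for every value of these data and every $w$,*

$$\int e^{2g_v(w,u)}\rho_a(w,\mathrm du)\le1.\tag{6.1}$$

*Then*

$$\mathbb E\exp\Big(\frac1{dV}\sum_{i\in\mathcal I}g_{v(i)}(\xi_{i-a},\zeta_i)-\Gamma(N)\Big)\le1.\tag{6.2}$$

*Proof.* Fix $v$ and $c\in\{1,\dots,d\}$. Put $\chi_t=\mathbf 1\{v(t)=v\}$, extended to an i.i.d. sequence indexed by $\mathbb Z$. For $j\ge0$, set

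$$i_j=a+c+jd,\qquad W_j=\big(\xi_{i_j-a},(\chi_t)_{i_j-d<t<i_j}\big).$$

Block $j$ consists of the indices $i_j-a,\dots,i_j+b$. Call it *hidden* if $\chi_{i_j}=1$ and $\xi_{i_j}\in A$, and *open* otherwise. The record of an open block is

$$(W_j,\ \chi_{i_j},\ O_{i_j-a},\dots,O_{i_j+b},\ W_{j+1}),$$

and that of a hidden block is $(W_j,\zeta_{i_j},W_{j+1})$. Given all that precedes block $j$, the law of its type and record is a fixed kernel evaluated at $W_j$.

The hidden blocks cut the sequence into pieces $Z_0,Z_1,\dots$ A piece consists of its initial value of $W$ and the records of its consecutive open blocks. Their number $|Z_l|$ may be zero or infinite. We add to $Z_0$ the seeds, the examples before block $0$, and the $\chi_t$ with $t<i_0$. Let $U_l$ be the value of $\zeta$ recorded in the hidden block that follows $Z_l$.

**Claim 1.** The sequence $(Z_l,U_l)$ has the form (3.4), with $Q$ dominated by a measure of mass $K$.

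Condition on the past and on a finite piece $Z_l$ whose last state is $w$. All that this says about the next block is that it starts from $w$ and is hidden. Hence $U_l$ has law $\rho_a(w,\cdot)$.

Condition further on $U_l$. By **(H$_K$)**, the law of the state that follows the hidden block is a mixture of laws bounded by $\lambda$. The new labels are independent of it, with a fixed law $\mu$. Let $\Pi$ be the kernel that generates a piece from its initial value. The conditional law of $Z_{l+1}$ is then at most $(\lambda\otimes\mu)\Pi$, which has mass $K$.

After an infinite piece, give $U_l$ a fixed value and draw $Z_{l+1}$ from $K^{-1}(\lambda\otimes\mu)\Pi$. Use this law also on the null set where the domination may fail. This proves the claim.

Let $J_0$ be the number of $j\ge0$ with $i_j\le n$. Let $\hat J$ be the number of hidden blocks among the first $J_0$.

**Claim 2.** For $J\ge1$, the event $\{\hat J=J\}$ is determined by $(Z_0,\dots,Z_J)$, symmetrically in $Z_1,\dots,Z_{J-1}$. On this event, the same is true of the unordered training sample of fold $v$.

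Put $T=\sum_{l<J}(|Z_l|+1)$. The event is $\{T\le J_0\le T+|Z_J|\}$. On it, the open blocks among the first $J_0$ are those of $Z_0,\dots,Z_{J-1}$ and the first $J_0-T$ blocks of $Z_J$.

Hidden blocks contain no training example. Neither do the blocks $j\ge J_0$, whose indices exceed $n-a$. In an open block with $1\le j\le J_0-2$, membership in $I_v$ is a fixed function of the $\chi_t$ with $|t-i_j|<d$, all of which belong to the record. Blocks $0$ and $J_0-1$, when open, occupy known positions in $Z_0$ and $Z_J$, so the boundary restrictions can be applied to them. The training examples before block $0$ are determined by $Z_0$. None of this uses the order of $Z_1,\dots,Z_{J-1}$.

**Claim 3.** Let $\Xi_{v,c}$ be the sum of $g_v(\xi_{i_j-a},\zeta_{i_j})$ over the hidden blocks $j<J_0$. Then $\mathbb E\exp(\Xi_{v,c}-\Gamma(N))\le1$.

By Claim 2, $G=\mathbf 1\{\hat J=J\}e^{\Xi_{v,c}}$ is a symmetric function of $(Z,U)$. Once the pieces are fixed, $g_v$ is fixed, so (6.1) gives $\int G^2\,\mathrm d\rho_z\le1$. Theorem 3.3 with $p=r=2$ yields

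$$\mathbb E\big[\mathbf 1\{\hat J=J\}e^{\Xi_{v,c}-\Gamma(J)}\big]\le e^{-K}(1+J/K)^{-2K}\le e^{-1}(1+J)^{-2}.$$

The same bound is immediate for $J=0$. These bounds sum to less than one, and $\Gamma(\hat J)\le\Gamma(N)$. The claim follows.

The sum in (6.2) equals $\sum_{v,c}\Xi_{v,c}$. Convexity of the exponential completes the proof. □

Claim 3 holds for any Bernoulli parameter of the $\chi_t$. A uniform subset of size $n_v$ is obtained from the parameter $n_v/n$ by conditioning on an event of probability at least $1/(n+1)$. This proves the comment on folds of prescribed sizes.

*Proof of Theorem 3.2.* Take $\zeta_i=O_i$. Fix $m$ and $\theta=\pm\delta/B$, write $\gamma_v=\gamma(\hat f_{m,v},\cdot)$, and set

$$2g_v(w,u)=\theta\gamma_v(u)-\int(\theta\gamma_v+\theta^2\gamma_v^2)\,\mathrm d\rho_a(w,\cdot).$$

Condition (6.1) holds because $e^y\le1+y+y^2$ for $|y|\le1$. Apply Markov's inequality to (6.2), and take a union bound over $m$ and the sign of $\theta$. With probability at least $1-e^{-x}$, for all $m$,

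$$\frac\delta B|\mathrm{CV}(m)-L_1(m)|-\frac{\delta^2}{B^2}L_2(m)\le2\Delta(x).$$

This is (3.3). The second assertion follows from $\mathrm{CV}(\hat m)\le\mathrm{CV}(m)$. □

*Proof of Theorem 3.1.* When $b=k-1$, Condition **(H$_K$)** fails, since $Y_1$ is a coordinate of $\vec X_{k+1}$. We therefore replace the errors by noisy unbiased versions, which are used only in the proof.

Independently for each $i$, let $\varepsilon_i'$ equal $\varepsilon_i$ with probability $1/2$, and an independent $\mathcal N(0,2s^2)$ variable otherwise. Set $\varepsilon_i^*=2(\varepsilon_i'+\varepsilon_i'')$, where $\varepsilon_i''$ is an independent $\mathcal N(0,s^2)$ variable. Then

$$\mathbb E[\varepsilon_i^*\mid\varepsilon_i]=\varepsilon_i,\qquad\mathbb E[e^{u\varepsilon_i^*}]\le e^{6s^2u^2}.\tag{6.3}$$

The density of $(\varepsilon_i,\varepsilon_i^*/2)$ at $(t,y)$ is $\frac12h(t)[\varphi_s(y-t)+\varphi_{\sqrt3s}(y)]$. Its second marginal is at least $\frac12\varphi_{\sqrt3s}(y)$, and

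$$\sup_y\frac{\varphi_s(y-t)}{\varphi_{\sqrt3s}(y)}=\sqrt3\,e^{t^2/(4s^2)}.$$

The conditional density of $\varepsilon_i$ given $\varepsilon_i^*$ is thus at most $h(t)(1+\sqrt3e^{t^2/(4s^2)})\le\bar h(t)$.

Append $\varepsilon_i^*$ to $O_i$, let the rules ignore it, and take $\zeta_i=(\vec X_i,\varepsilon_i^*)$. We also have $h\le\bar h$. By **(H$_f$)**, when $\vec X_1\in A$, the conditional density of $(X_1,\dots,X_k)$ given $\zeta_1$ is at most $\Lambda$. This is the domination required for $b=k-1$. For larger $b$, apply the transition kernel to the dominating measure, which preserves its mass.

Fix $m$ and $\theta=\pm\delta/(24s^2)$. With $t_v=\hat f_{m,v}-f$, set

$$g_v(w,(y,u))=\theta t_v(y)u-12s^2\theta^2t_v(y)^2.$$

Since $\varepsilon_i^*$ is independent of $\vec X_i$, (6.3) gives (6.1). In (6.2), condition on the trajectory, the labels and the seeds. Jensen's inequality then replaces each $\varepsilon_i^*$ by $\varepsilon_i$.

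Put $S(m)=N^{-1}\sum_{i\in\mathcal I}\varepsilon_it_{v(i)}(\vec X_i)$. As above, with probability at least $1-e^{-x}$, for all $m$,

$$|\theta|\,|S(m)|\le12s^2\theta^2L(m)+\Delta(x).$$

The left-hand side of (3.1) equals $2|S(m)|$. This proves (3.1), and hence (3.2). □

To obtain Corollary 3.1, use Section 5.1, multiply (3.2) by $N/n$, bound $\Gamma(N)$ by $\Gamma(n)$, and integrate over $x$.

## 7. Proof of Theorem 3.3

Forgetting the order turns the density of the chain into a sum over paths, which is bounded by a permanent. We bound this permanent by a product of column sums. We then keep only a fraction $1/r$ of the rows, which converts an $\mathbb L_r$-norm into an integral that can be computed.

### 7.1. Three key lemmas

The first lemma is a variant of Bregman's inequality [8]. The induction is that of Huber and Law [18].

**Lemma 7.1.** *Let $M$ be a $J\times J$ matrix with entries in $[0,K]$ and column sums $c_j$. With $\ell=\ln(1+J/K)$ and $\alpha=K(2+\ell)$,*

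$$\operatorname{per}M\le e^{K-J}\prod_{j=1}^J(\alpha+c_j).$$

*Proof.* Let $\psi(c)=c+2+\ln(1+c)$. For $c\ge0$ and $t\in[0,1]$,

$$\psi(c)e^{t/\psi(c)}\le\psi(c)+t+\frac t{c+2}\le\psi(c+t).\tag{7.1}$$

We show by induction on the size that $\operatorname{per}M\le\prod_j(\psi(c_j)/e)$ when the entries lie in $[0,1]$. This is true for the empty matrix. Let $(t_j)$ be the first row, $c_j'=c_j-t_j$, and $y=\sum_jt_j/\psi(c_j')$. Expanding along this row gives

$$\operatorname{per}M\le\sum_jt_j\prod_{l\ne j}\frac{\psi(c_l')}e=ey\prod_l\frac{\psi(c_l')}e.$$

The inequality $ey\le e^y$ and (7.1) complete the induction.

Now apply this bound to $M/K$. With $\epsilon=e^{-\ell}=K/(K+J)$, we have $\ln(1+c/K)\le\ell+\epsilon c/K$. Hence $K\psi(c/K)\le(1+\epsilon)(\alpha+c)$. Finally, $(1+\epsilon)^J\le e^K$. □

**Lemma 7.2.** *Let $S$ contain each row of $M$ independently with probability $1/r$. Put $c_j^S=r\sum_{i\in S}M_{ij}$ and $\beta=\alpha+rK$. Then*

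$$\mathbb E\ln(\beta+c_j^S)\ge\ln(\alpha+c_j).$$

*Proof.* For each row $i$,

$$\mathbb E\frac{M_{ij}}{\beta+c_j^S}\le\mathbb E\frac{M_{ij}}{\alpha+rM_{ij}+c_j^{S\setminus\{i\}}}=\mathbb E\frac{rM_{ij}\mathbf 1\{i\in S\}}{\alpha+c_j^S}.$$

Sum over $i$ and add $\mathbb E[\alpha/(\beta+c_j^S)]\le\mathbb E[\alpha/(\alpha+c_j^S)]$. This gives $\mathbb E[(\alpha+c_j)/(\beta+c_j^S)]\le1$, and Jensen's inequality concludes. □

We return to the setting of Theorem 3.3, where necessarily $K\ge1$. Let $\nu=\lambda/K$, and let $q(z,u,\cdot)\in[0,K]$ be a jointly measurable density of $Q(z,u,\cdot)$ with respect to $\nu$. Let $\nu_0$ be the law of $Z_0$. Define

$$\mathbf P(\mathrm dz,\mathrm du)=(\nu_0\otimes\nu^{\otimes J})(\mathrm dz)\,\rho_z(\mathrm du),$$

and consider the matrix

$$M_{ij}=q(z_i,u_i,z_j),\qquad0\le i\le J-1,\quad1\le j\le J.$$

For $S\subset\{0,\dots,J-1\}$, set

$$F_S=e^{-r|S|}\prod_{j=1}^J(\beta+c_j^S).$$

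**Lemma 7.3.** *For every $S$, $\ \int F_S\,\mathrm d\mathbf P\le J!\,\exp(\beta+K+K\ell)$.*

*Proof.* Expand the product as a sum over maps $\phi:\{1,\dots,J\}\to S\cup\{\partial\}$:

$$\prod_j(\beta+c_j^S)=\sum_\phi\omega(\phi)\prod_{j:\,\phi(j)\ne\partial}M_{\phi(j)j},\qquad\omega(\phi)=\beta^{|\phi^{-1}(\partial)|}\,r^{|\phi^{-1}(S)|}.$$

Regard $\phi(j)$ as the parent of $j$, and let $\mathrm{cyc}(\phi)$ be the number of cycles, including fixed points. In each cycle, bound one factor by $K$. The remaining factors are the edges of a forest.

Under $\mathbf P$, the variables attached to distinct vertices are independent. For $i\ne j$, the factor $M_{ij}$ integrates to one in the variables of vertex $j$. Integrating out childless vertices one at a time shows that the product associated with $\phi$ has integral at most $K^{\mathrm{cyc}(\phi)}$.

Now group the maps according to their set $C$ of cyclic points and their restriction to the complement of $C$. Within a group, $\omega$ is constant and $\phi|_C$ ranges over all permutations of $C$. By the classical generating function for the number of cycles, the average of $K^{\mathrm{cyc}}$ over the group is

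$$\prod_{i=1}^{|C|}\frac{K+i-1}i\le\prod_{i=1}^J\Big(1+\frac Ki\Big)\le\exp\int_0^J\ln\Big(1+\frac Kt\Big)\mathrm dt\le e^{K+K\ell}.$$

Finally, $\sum_\phi\omega(\phi)=(\beta+r|S|)^J\le J!\,e^{\beta+r|S|}$. □

### 7.2. Proof of Theorem 3.3

The density of $(Z,U)$ with respect to $\mathbf P$ is $\prod_{i<J}M_{i,i+1}$. Both $\mathbf P$ and $G$ are symmetric, so we may average this density over the permutations of the pairs $1,\dots,J-1$. Each permutation gives a path from $0$ to $J$ through all the vertices. Distinct paths give distinct terms of the permanent. By Hölder's inequality in $u$,

$$\mathbb E[G]\le\int G\,\frac{\operatorname{per}M}{(J-1)!}\,\mathrm d\mathbf P\le\frac1{(J-1)!}\int\|\operatorname{per}M\|_{\mathbb L_r(\rho_z)}\,(\nu_0\otimes\nu^{\otimes J})(\mathrm dz).\tag{7.2}$$

Let $w_S$ be the probability of $S$ in Lemma 7.2. Since $\sum_Sw_Sr|S|=J$, Lemmas 7.1 and 7.2 give

$$\operatorname{per}M\le e^K\prod_SF_S^{w_S}.$$

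We use Finner's inequality [14]. On a finite product of probability spaces, let each $F_S\ge0$ depend only on the coordinates in $S$. If the numbers $\theta_S\ge0$ satisfy $\sum_{S\ni i}\theta_S=1$ for every $i$, then

$$\int\prod_SF_S^{\theta_S}\le\prod_S\Big(\int F_S\Big)^{\theta_S}.$$

For fixed $z$, our function $F_S$ depends only on $(u_i)_{i\in S}$, and $\theta_S=rw_S$ satisfies the condition. Together with the inequality between geometric and arithmetic means, this gives

$$\|\operatorname{per}M\|_{\mathbb L_r(\rho_z)}\le e^K\prod_S\Big(\int F_S\,\mathrm d\rho_z\Big)^{w_S}\le e^K\sum_Sw_S\int F_S\,\mathrm d\rho_z.$$

Insert this in (7.2) and apply Lemma 7.3:

$$\mathbb E[G]\le J\exp(\beta+2K+K\ell)=J\exp\big(K(4+r+2\ell)\big).$$

Since $J\le(1+J/K)^K=e^{K\ell}$, this proves (3.5). For (3.6), take $G=e^{x/p}\mathbf 1_{\mathcal E}$ and $r=1+\sqrt{x/K}$. □

## 8. Proof of Propositions 4.1 and 4.2

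### 8.1. Proof of Proposition 4.1

On $A$, the measure $\pi$ has the density $\bar p(y)=\int p_k(w,y)\pi(\mathrm dw)$, which is continuous and positive. Define

$$\hat p_v(y)=\frac VN\sum_{i\in\mathcal I,\ v(i)=v}\frac{p_k(\vec X_{i-k},y)}{\int_Ap_k(\vec X_{i-k},y')\,\mathrm dy'},\qquad\eta_n=\max_v\sup_{y\in A}\Big|\frac{\pi(A)\hat p_v(y)}{\bar p(y)}-1\Big|.$$

The chain $(\vec X_{i-k},\vec X_i,v(i))$ is Harris recurrent. Its invariant measure is $\pi(\mathrm dw)p_k(w,y)\,\mathrm dy$ times the uniform law on the labels. We use the ratio ergodic theorem ([21], Section 17.3): from any initial law, the ratio of the partial sums of two integrable functions converges a.s. to the ratio of their integrals, provided that the second integral is nonzero.

For a nonempty closed set $E\subset A$, it gives

$$\limsup_n\,\sup_E\hat p_v\le\frac1{\pi(A)}\int\sup_{y\in E}p_k(w,y)\,\pi(\mathrm dw),$$

together with the corresponding lower bound for infima. As $E$ shrinks to a point $y$, both bounds tend to $\bar p(y)/\pi(A)$ by dominated convergence. A finite covering of $A$ then shows that $\eta_n\to0$ a.s.

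Set $\bar L(m)=V^{-1}\sum_v\int_A(\hat f_{m,v}-f)^2\hat p_v$, so that $|\bar L(m)-R(m)|\le\eta_nR(m)$. Repeat the proof of Theorem 3.2 with $\zeta_i=(\vec X_i,\varepsilon_i^*)$ and $\gamma_v(\zeta_i)=(\hat f_{m,v}-f)^2(\vec X_i)\mathbf 1_A(\vec X_i)$. With probability at least $1-e^{-x}$,

$$|L(m)-\bar L(m)|\le\delta\bar L(m)+\frac{2B}\delta\Delta(x)\quad\text{for all }m.$$

Combining this with (3.2) gives (4.1). Since $N\to\infty$ a.s., the last assertion follows by letting $n\to\infty$, and then $\delta\to0$ and $x\to\infty$. □

### 8.2. Proof of Proposition 4.2

(i) Write $\{y\}$ for the fractional part of $y$. Take $f(y)=2\lfloor D\{y\}\rfloor$ and $X_0$ uniform on $[-3,-2]$. Let $\sigma_i$ be the sign of $\varepsilon_i$. Then $\varepsilon_i=\{\varepsilon_i\}+(\sigma_i-1)/2$, and the signs are independent of the fractional parts. The variables $C_i=f(X_{i-1})/2$ are i.i.d. uniform on $\{0,\dots,D-1\}$, and $X_i$ determines both $C_i$ and $\sigma_i$.

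Call $i<n$ *visible* if $v(i+1)\ne v(i)$. In fold $v$, the training covariates that exceed $-2$ and are not training responses are exactly the $X_i$ with $i$ visible and $v(i)=v$. A rule can therefore compute

$$S_{v,j}=\sum_{i\text{ visible},\ v(i)=v,\ C_i=j}\sigma_i.$$

Rule 1 returns $f$. Rule 2 returns $f+\tau\operatorname{sign}(S_{v,f/2})$, with ties broken by independent fair coins. Then $L(2)=\tau^2$ and

$$\mathrm{CV}(2)-\mathrm{CV}(1)=\tau^2-\frac{2\tau\Xi}n,\qquad\Xi=\sum_i\varepsilon_i\operatorname{sign}(S_{v(i),C_i}).$$

Conditioning on the labels and the fractional parts gives $\mathbb E\Xi=\frac12\sum_{v,j}\mathbb E|S_{v,j}|$.

Put $t=n/(VD)\ge1$. The number of terms in $S_{v,j}$ has mean at least $t/4$ and second moment at most $2t^2$. Hence $\mathbb ES_{v,j}^2\ge t/4$ and $\mathbb ES_{v,j}^4\le6t^2$. Hölder's inequality gives $\mathbb E|S_{v,j}|\ge\sqrt t/20$, so that $\mathbb E\Xi\ge\sqrt{nVD}/40$.

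By Cauchy–Schwarz over the pairs $(v,j)$ and orthogonality of martingale increments, $\mathbb E\Xi^2\le nVD/3$. Thus $\mathbb P[\Xi>\mathbb E\Xi/2]\ge(\mathbb E\Xi)^2/(4\mathbb E\Xi^2)$ is bounded below. With $\tau=\mathbb E\Xi/n$, Rule 2 is selected on this event.

(ii) Rule 1 returns zero. At a point $y$, Rule 2 searches the training examples for one that has $y_1$ among its lags. It returns the value that follows $y_1$ in that example, or zero if there is no such example. The $X_i$ are a.s. distinct, so its prediction at $\vec X_i$ is either $Y_i$ or zero. Hence $\mathrm{CV}(1)-\mathrm{CV}(2)=L(2)$.

Since $b\le k-2$, the prediction is $Y_i$ whenever $i+b+1\in I_{v(i)}$. Away from the ends of the sample, this has probability $\vartheta=(1-1/V)^d$. The law of large numbers gives $\liminf_nL(2)\ge\vartheta/3$, and Rule 2 is eventually selected.

(iii) Rule 1 returns the constant $(1-\vartheta/2)^{1/2}$. At a point $y$, Rule 2 returns zero if some coordinate of $y$ is a training response, and one otherwise. Then $R(1)=L(1)=1-\vartheta/2$ and $R(2)=1$.

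Since $a\le k-1$, the response $X_{i-a-1}$ is a coordinate of $\vec X_i$. Away from the ends of the sample, $i-a-1\in I_{v(i)}$ with probability $\vartheta$. Hence $\limsup_nL(2)\le1-\vartheta$ a.s. By Theorem 3.1, Rule 2 is selected with probability tending to one.

(iv) Let $n=2D$ and $f=0$, and divide $[0,1)$ into $D$ equal cells. Draw $X_1,\dots,X_D$ independently and uniformly on $[0,1)$. Let $E_j$ be the sum of their errors in cell $j$, and let $\sigma_j$ be its sign, with $\sigma_j=1$ if the cell is empty. For each $i>D$, choose a cell $j$ uniformly and translate it by one. Draw $X_i$ uniformly in the left or right half of the translate, according to $\sigma_j$. All conditional densities are at most 2.

Rule 1 returns zero. Rule 2 returns $\tau\sigma_j$ on cell $j$ if some training covariate lies in the translate of that cell, and zero elsewhere. For a given fold and cell, this happens with a probability $\vartheta'\ge1-e^{-1/2}$, independently of the first half of the data.

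Let $\Xi$ be the sum of $\varepsilon_i\sigma_j$ over the indices $i$ at which Rule 2 is nonzero, $j$ being the cell of $X_i$. Let $N'$ be the number of these indices. Then $\Xi\le N'\le n$ and

$$L(2)=\frac{\tau^2N'}n,\qquad\mathrm{CV}(2)-\mathrm{CV}(1)=\frac{\tau^2N'-2\tau\Xi}n.$$

Each cell contains exactly one point with probability at least $1/e$. Therefore $\mathbb E\Xi=\vartheta'\sum_j\mathbb E|E_j|\ge\vartheta'n/(4e)$. Take $\tau=\mathbb E\Xi/n$. Since $\Xi\le n$, the event $\{\Xi>n\tau/2\}$ has probability at least $\tau/2$. On it, Rule 2 is selected and $L(2)\ge\tau^3/2$. □
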